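# Spurious Local Minima of Sobolev Maximum Mean Discrepancies: A Phase Transition at Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many generative models are trained by moving samples downhill on a maximum mean discrepancy (MMD). This loss is convex in the generated distribution but not in the sample positions, so it may have spurious local minima. We determine when this can happen for the Sobolev kernels $(-\Delta)^{-s}$, $s>1$, on closed Riemannian manifolds. For $s\le2$ there are no spurious local minima, in any dimension and any geometry. Moreover, if training between bounded densities comes to rest, it does so at the target. For every $s>2$ and every dimension $d\ge2$, both statements fail on a suitable manifold with a smooth positive target. In our examples the uniform initialization is trapped at every ratio of learning rates.

## I. Introduction

Fitting a distribution by moving samples is a basic task in generative modelling. A common approach compares the generated and true distributions through a kernel discriminator. The resulting loss is a squared MMD [1], and gradient descent on the samples is the MMD flow [2]. Closely related dynamics describe the training of wide two-layer networks [3].

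Since the loss is strictly convex in the distribution, it could always be lowered by transferring mass directly to the target. Training, however, only moves samples continuously. A group of samples can therefore be caught in a well of the discriminator, however many samples are used.

The smoothness of the kernel is central to this question. On a $d$-dimensional manifold the standard scale of smoothness is given by the Sobolev, or Riesz, kernels $(-\Delta)^{-s}$. The Coulomb kernel $s=1$ has no spurious local minima [4]. Estimation favors larger orders, since the kernel is bounded only for $s>d/2$.

Here we find how far the order can be raised without losing the guarantee of the Coulomb case. The answer is $s=2$ in every dimension $d\ge2$.

### A. Prior Work on MMD Flows and Main Contributions

Arbel et al. [2] proved convergence of the MMD flow under a boundedness assumption along the trajectory. For $s=1$, Boufadène and Vialard [4] excluded spurious local minima and proved exponential convergence for positive Hölder densities on closed manifolds. Chizat, Colombo, Colombo and Fernández-Real [5] treated all $s>1$ on the torus, for initializations near a regular positive target. They suggest that local minimizers might make this locality necessary for $s>1$ [5, Remark 1.5], although their experiments always converged.

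Lin and Rigollet [6] obtained global convergence when the target is uniform. For Euclidean energy kernels, Rosenzweig, Slepčev and Wang [7] showed, over most of the parameter range, that absolutely continuous critical points equal the target. Landscapes with trainable sample weights are studied in [8]. For well-separated point masses, Becker et al. [9], [10] related the stability of a cluster to its local mass deficit. None of these works decides whether a Sobolev MMD of order $s>1$ has spurious local minima among all distributions.

We show that it has none for $s\le2$, including singular ones, and we construct them for every $s>2$. The first proof combines the optimality conditions for interaction energies used in [11] with a version of the domination principle of potential theory [12]. We prove that version by the truncation argument familiar from Dirichlet forms [13]. The construction uses a dumbbell-shaped surface, the classical example of a small spectral gap [14].

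## II. Model

### A. Target and Generated Distributions

Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $d$, with volume $m$ normalized to one. The target $\nu$ and the generated distribution $\mu$ are probability measures on $\mathcal M$.

**Notation:** The operator $L=-\Delta$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and eigenfunctions $e_j$, orthonormal in $L^2(m)$. We write $P_t=e^{-tL}$, with kernel $p_t$ relative to $m$. For a signed measure $\eta$ we set $\hat\eta_j=\int e_j\,d\eta$ and $\|\eta\|_{-s}^2=\sum_{j\ge1}\lambda_j^{-s}\hat\eta_j^2$. We say that $\eta$ has *finite energy* if this sum is finite.

### B. Sobolev Discriminator

For $r>0$, the kernel of $L^{-r}$ is
$$
K_r(x,y)=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}\big(p_t(x,y)-1\big)\,dt. \tag{1}
$$
It is lower semicontinuous and bounded below. We write $K_r\eta=\int K_r(\cdot,y)\,d\eta(y)$.

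Fix $s>1$ and assume that $\nu$ has finite energy. For $s>d/2$ this holds for every target, including empirical measures. The generator minimizes
$$
E(\mu)=\sup_f\Big\{\int f\,d(\mu-\nu)-\tfrac12\langle f,L^sf\rangle\Big\}=\tfrac12\|\mu-\nu\|_{-s}^2 .
$$
The optimal discriminator is $f_\mu=K_s\mu-K_s\nu$. For $\mu,\mu'$ of finite energy,
$$
E(\mu')=E(\mu)+\int f_\mu\,d(\mu'-\mu)+\tfrac12\|\mu'-\mu\|_{-s}^2. \tag{2}
$$

### C. Training Dynamics

Let $X_t(x)$ be the position of the sample that starts at $x$, and let $\mu_t=(X_t)_\#\mu_0$. Gradient descent-ascent with learning rate ratio $\gamma>0$ is
$$
\dot X_t=-\nabla f_t(X_t),\qquad \dot f_t=\gamma(f_{\mu_t}-f_t),\qquad f_0=0. \tag{3}
$$
We also allow $\gamma=\infty$, meaning $f_t=f_{\mu_t}$ for all $t\ge0$. This is the MMD flow.

By a solution we mean one for which $t\mapsto f_t$ is continuous from $[0,\infty)$ to $C^2(\mathcal M)$. See [5] for well-posedness of the flow on the torus. On a surface with $s>2$ the kernel is $C^2$, so Picard iteration gives a unique solution from every $\mu_0$.

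As in [10, Lemma 1], solving the linear equation for $f_t$ eliminates the discriminator.

**Lemma 1 (Averaged discriminator).** *For $\gamma<\infty$,*
$$
f_t=\int_0^t\gamma e^{-\gamma(t-\tau)}f_{\mu_\tau}\,d\tau=f_{\bar\mu_t},\qquad
\bar\mu_t:=e^{-\gamma t}\nu+\int_0^t\gamma e^{-\gamma(t-\tau)}\mu_\tau\,d\tau .
$$

For $\gamma=\infty$ we set $\bar\mu_t=\mu_t$.

### D. Local Minima

We call $\mu$ a *local minimum* if $E(\mu)<\infty$ and there is $r>0$ such that
$$
E(\mu')\ge E(\mu)\quad\text{whenever }W_\infty(\mu,\mu')<r .
$$
Here $W_\infty$ is the $\infty$-Wasserstein distance, so mass may be split freely but may only move a short distance. A local minimum is *spurious* if $\mu\ne\nu$.

This is the usual notion for interaction energies [11]. With $W_2$ in place of $W_\infty$ the question is trivial, since $(1-\varepsilon)\mu+\varepsilon\nu$ is then a nearby measure with smaller loss.

## III. Local Minima and the Order of the Kernel

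### A. Curvature of the discriminator

Samples can rest stably only where $\Delta f_\mu\ge0$. Now
$$
-\Delta f_\mu=K_{s-1}(\mu-\nu),
$$
which is a smoothed surplus of generated mass. A spurious minimum thus requires that no generated sample sees a surplus, even though the total masses agree. The next result excludes this when $s-1\le1$.

**Proposition 1 (Some samples see a surplus).** *Let $0<\sigma\le1$ and let $\mu\ne\nu$ be arbitrary probability measures. Let $\alpha$ be the positive part of $\mu-\nu$, and let $g=K_\sigma(\mu-\nu)\in L^1(m)$. Then*
$$
\bar g(x):=\lim_{t\downarrow0}P_tg(x)
$$
*exists in $(-\infty,\infty]$ for $\alpha$-a.e. $x$, and $\alpha(\{\bar g>0\})>0$. If $\nu$ has a bounded density, then $\bar g=K_\sigma\mu-K_\sigma\nu$ everywhere.*

### B. Main results

**Theorem 1.** *Let $1<s\le2$ and let $\mathcal M$ be any closed connected Riemannian manifold.*

*(a) The only local minimum of $E$ is $\nu$.*

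*(b) Suppose that $\nu$ has a bounded density and $\mu_0\ll m$. Consider a solution of (3) with any $\gamma\in(0,\infty]$. If $X_t(x)$ converges as $t\to\infty$ for $\mu_0$-a.e. $x$, then $\mu_t\to\nu$ weakly.*

Part (b) is a conditional guarantee in the style of [3]. It requires neither trainable weights nor full support of $\mu_0$.

**Theorem 2.** *Let $s>2$ and $0<\delta\le\frac12$. On every closed connected surface, every conformal class contains a smooth metric with the following property. There are a target $\nu$ with a smooth positive density and a flat open disc $U$, with*
$$
m(U)\ge1-\delta,\qquad \nu(\bar U)\le\delta/2,
$$
*such that:*

*(a) For each $q\in[\delta,1]$ there is a strict spurious local minimum $\mu^q$ with $\mu^q(U)=q$.*

*(b) If $q:=\mu_0(\bar U)\ge\delta$, then for every $\gamma\in(0,\infty]$ no sample that starts in $\bar U$ ever leaves it. In particular, $E(\mu_t)\ge E(\mu^q)>0$ for all $t$.*

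*(c) The minimum $\mu^1$ is a point mass at some $z^*\in U$. If $\mu_0(\bar U)=1$ and $\gamma=\infty$, then every sample converges to $z^*$.*

The proofs are in the Appendix. Part (b) covers the uniform initialization $\mu_0=m$, for which all but a fraction $\delta$ of the mass is trapped. It also covers empirical measures with any number of samples.

### C. Selecting the order

**Corollary 1.** *Fix $d\ge2$ and $s>1$. The loss $E$ is free of spurious local minima on all closed connected $d$-manifolds, for all smooth positive targets, if and only if $s\le2$. The same equivalence holds for the guarantee in Theorem 1(b).*

Consequently, there is an order at which the kernel is both bounded and free of spurious minima in every geometry exactly when $d\le3$. In dimension three one can take $s=2$, where the kernel behaves near the diagonal like the energy distance kernel $-|x-y|$.

## IV. Bottlenecks and the Phase Transition

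Theorem 2 rests on two bounds for the discriminator that are uniform in $\mu$. Write $\partial_n$ for the outward normal derivative on $\partial U$.

**Proposition 2 (A persistent well).** *In the setting of Theorem 2, the metric, $\nu$ and $U$ can be chosen so that the metric is flat near $\bar U$, $m(U)\ge1-\delta$, $\nu(\bar U)\le\delta/2$, and:*

*(i) if $\mu(\bar U)\ge\delta$, then $\partial_nf_\mu\ge1$ on $\partial U$;*

*(ii) if $\mu(\bar U)=1$, then $\nabla^2f_\mu\succeq I$ on $\bar U$.*

The construction explains why the threshold is two. We attach a bulb to the surface through a narrow neck, so that $\lambda_1\to0$ while $\lambda_2$ stays bounded below. Away from the bulb, $e_1$ is a constant plus a variation of order $\lambda_1$ with a fixed profile $H$.

The first term of the discriminator is $\lambda_1^{-s}\big(\int e_1\,d(\mu-\nu)\big)e_1$. The constant part of $e_1$ cancels in the integral and again in the gradient. The resulting force is therefore proportional to
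$$
\lambda_1^{2-s}\Big(\int H\,d(\mu-\nu)\Big)\nabla H,
$$
while the other terms stay bounded. This force dominates precisely when $s>2$, and a non-global well of $H$ then becomes a trap.

**Remark 1 (Singularity of the kernel).** The transition is not determined by whether the kernel is singular. For $d=1$ and $3/2<s\le2$, the kernel is $C^2$ and has no spurious minima. For $d\ge5$ and $2<s\le d/2$, it is unbounded and can have them.

## V. Conclusion

We located the order at which Sobolev MMD losses acquire spurious local minima. Up to $s=2$, a maximum principle for the Laplacian of the discriminator excludes them. Above $s=2$, a single bottleneck can create them. We do not remove the assumption in Theorem 1(b) that the samples converge. The metric in Theorem 2 depends on $s$, so on a fixed manifold, such as the flat torus, the threshold may be higher.

## Appendix

### A. Proof of Proposition 1

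We use the standard Gaussian and Harnack bounds on a closed manifold [15]. There is $A\ge1$ such that, for $0<t\le1$ and $t\le t'\le4t$,
$$
A^{-1}t^{-d/2}e^{-A\operatorname{dist}(x,y)^2/t}\le p_t(x,y)\le At^{-d/2}e^{-\operatorname{dist}(x,y)^2/(At)}, \tag{4}
$$
$$
p_t(x,y)\le A\,p_{t'}(x,y). \tag{5}
$$
Also, $p_t\to1$ uniformly and exponentially fast as $t\to\infty$.

**Step 1: Smoothing a single potential.** Let $\rho$ be a positive measure of mass $|\rho|\le1$. Put $w=K_\sigma\rho$ and fix $x$. By (1),
$$
\Gamma(\sigma)P_tw(x)=\int_t^\infty(\tau-t)^{\sigma-1}\big(P_\tau\rho(x)-|\rho|\big)\,d\tau. \tag{6}
$$
Define $I_\rho(t)=\int_t^1\tau^{\sigma-1}P_\tau\rho(x)\,d\tau$. Then $w(x)<\infty$ if and only if $I_\rho(0)<\infty$.

Let $t\le1/4$. We have $(\tau-t)^{\sigma-1}\ge\tau^{\sigma-1}$ for $\tau>t$, and $(\tau-t)^{\sigma-1}\le2\tau^{\sigma-1}$ for $\tau\ge2t$. By (5),
$$
\int_t^{2t}(\tau-t)^{\sigma-1}P_\tau\rho(x)\,d\tau\le C\int_{2t}^{4t}\tau^{\sigma-1}P_\tau\rho(x)\,d\tau. \tag{7}
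$$
It follows that
$$
I_\rho(t)-C\le\Gamma(\sigma)P_tw(x)\le CI_\rho(t)+C. \tag{8}
$$

If $w(x)=\infty$, then (8) gives $P_tw(x)\to\infty$. If $w(x)<\infty$, the right side of (7) tends to zero, and dominated convergence on $\{\tau\ge2t\}$ in (6) gives $P_tw(x)\to w(x)$. Applied to $\mu$ and $\nu$, this proves the last assertion of the proposition.

Suppose again that $w(x)<\infty$. The negative part of $w-w(x)$ is bounded, and it tends to zero at $x$ by lower semicontinuity. Its heat average at $x$ therefore tends to zero. Together with $P_tw(x)\to w(x)$, this gives
$$
P_t|w-w(x)|(x)\to0. \tag{9}
$$

**Step 2: Existence of $\bar g$.** Write $\mu-\nu=\alpha-\beta$ with $\alpha,\beta$ positive and mutually singular. By the Besicovitch differentiation theorem [16, §§2.8–2.9], for $\alpha$-a.e. $x$,
$$
\beta(B(x,r))/\alpha(B(x,r))\to0\quad\text{as }r\downarrow0 .
$$
Fix such an $x$ and $\varepsilon>0$. Choose $r_0$ so that the ratio is at most $\varepsilon$ for $r\le r_0$. Integrating over the radius gives
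$$
\int e^{-\operatorname{dist}(x,y)^2/(At)}d\beta(y)\le\varepsilon\int e^{-\operatorname{dist}(x,y)^2/(At)}d\alpha(y)+e^{-r_0^2/(At)} .
$$
By (4), $P_t\beta(x)\le C\varepsilon P_{A^2t}\alpha(x)+C_{x,\varepsilon}$ for $t\le A^{-2}$. Hence
$$
I_\beta(t)\le C\varepsilon I_\alpha(t)+C_{x,\varepsilon}, \tag{10}
$$
where $C$ does not depend on $\varepsilon$.

If $K_\sigma\alpha(x)=\infty$, then (8) and (10) with small $\varepsilon$ give $\bar g(x)=\infty$. Otherwise (10) shows that $K_\sigma\beta(x)<\infty$ as well. In that case (9) shows that $\bar g(x)$ exists, is finite, and satisfies
$$
P_t|g-\bar g(x)|(x)\to0. \tag{11}
$$

**Step 3: Truncation.** Suppose for a contradiction that $\bar g\le0$ holds $\alpha$-a.e. Put $g_t=P_tg$, which is smooth and satisfies $L^\sigma g_t=P_t(\alpha-\beta)$. Let $\chi(z)=\min(\max(z,0),1)$.

Since $\sigma\le1$, Bochner subordination shows that $Q_h=e^{-hL^\sigma}$ has a symmetric Markov kernel $q_h$. Thus
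$$
\langle u,(I-Q_h)v\rangle=\tfrac12\iint\big(u(x)-u(y)\big)\big(v(x)-v(y)\big)q_h(x,y)\,dm(x)\,dm(y) .
$$
The function $\chi$ is nondecreasing and 1-Lipschitz, so
$$
\langle\chi(g_t),(I-Q_h)g_t\rangle\ge\langle\chi(g_t),(I-Q_h)\chi(g_t)\rangle\ge(1-e^{-h\lambda_1^\sigma})\operatorname{Var}_m\chi(g_t).
$$
Dividing by $h$ and letting $h\downarrow0$ gives
$$
\lambda_1^\sigma\operatorname{Var}_m\chi(g_t)\le\int P_t[\chi(g_t)]\,d(\alpha-\beta)\le\int P_t[\chi(g_t)]\,d\alpha. \tag{12}
$$

For $\alpha$-a.e. $x$ we have $\chi(\bar g(x))=0$. By (11),
$$
P_t[\chi(g_t)](x)\le P_t|g_t-\bar g(x)|(x)\le P_{2t}|g-\bar g(x)|(x)\to0 .
$$
The last integrand in (12) lies in $[0,1]$, so its integral tends to zero. Since $g_t\to g$ in $L^1(m)$, the function $\chi(g)$ is a.e. constant.

Now $\int g\,dm=0$, so this constant is zero. Thus $g\le0$ a.e., and therefore $g=0$. This means that $\mu=\nu$, a contradiction. ∎

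### B. Proof of Theorem 1

Put $\sigma=s-1\in(0,1]$.

**Part (a).** Let $\mu$ be a local minimum with radius $r$, and write $f=f_\mu$ and $g=K_\sigma(\mu-\nu)$. Both $\mu$ and $\nu$ have finite energy, so $K_s\mu$ and $K_s\nu$ are integrable with respect to $\mu$ and to $m$.

Let $B$ be an open ball of diameter less than $r$. Take Borel sets $D,D'\subset B$ with $\mu(D)>0$ and $m(D')>0$. For small $\varepsilon>0$,
$$
\mu'=\mu+\varepsilon\Big(\frac{m|_{D'}}{m(D')}-\frac{\mu|_D}{\mu(D)}\Big)
$$
is a probability measure of finite energy with $W_\infty(\mu,\mu')<r$. Letting $\varepsilon\downarrow0$ in (2) shows that the $\mu$-average of $f$ on $D$ is at most its $m$-average on $D'$.

Hence the $\mu$-essential supremum of $f$ on $B$ is at most its $m$-essential infimum on $B$. Cover $\mathcal M$ by finitely many such balls. Then, for $\mu$-a.e. $x$, we have $f(y)\ge f(x)$ for $m$-a.e. $y$ near $x$. Outside any neighborhood of $x$, the heat kernel is $o(t)$ uniformly by (4). Therefore
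$$
P_tf(x)\ge f(x)-o(t)\quad\text{for $\mu$-a.e. }x. \tag{13}
$$

At every $x$ where $K_s\mu$ and $K_s\nu$ are finite, $P_tf(x)\to f(x)$. This follows from (6) with $s$ in place of $\sigma$, by dominated convergence, since $(\tau-t)^{s-1}\le\tau^{s-1}$. Moreover, $\partial_tP_tf=-P_tg$ for $t>0$.

Suppose that $\mu\ne\nu$. Since $\alpha\le\mu$, Proposition 1 gives a set of positive $\mu$-measure on which $\bar g>0$. For $\mu$-a.e. $x$ in this set there is $c>0$ with $P_tf(x)\le f(x)-ct$ for small $t$. This contradicts (13).

**Part (b).** Let $X_\infty$ be the limit of $X_t$, and let $\mu_\infty=(X_\infty)_\#\mu_0$. Both $\mu_t$ and $\bar\mu_t$ converge weakly to $\mu_\infty$.

Each $X_t$ is a $C^1$ diffeomorphism. Its Jacobian determinant $J_t$ satisfies
$$
\frac d{dt}\log J_t(x)=Lf_t(X_t(x)),\qquad\int J_t\,dm=1. \tag{14}
$$
By Lemma 1, $Lf_t=K_\sigma\bar\mu_t-K_\sigma\nu$ a.e. Here $Lf_t$ and $K_\sigma\nu$ are continuous, and $K_\sigma\bar\mu_t$ is lower semicontinuous. Hence $Lf_t\ge K_\sigma\bar\mu_t-K_\sigma\nu$ everywhere.

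By Fatou's lemma in (1), the map $(x,\rho)\mapsto K_\sigma\rho(x)$ is jointly lower semicontinuous. So for $\mu_0$-a.e. $x$,
$$
\liminf_{t\to\infty}Lf_t(X_t(x))\ge(K_\sigma\mu_\infty-K_\sigma\nu)(X_\infty(x)).
$$
If $\mu_\infty\ne\nu$, Proposition 1 shows that the right side is positive on a set of positive $\mu_0$-measure. This set has positive volume because $\mu_0\ll m$, and $J_t\to\infty$ on it. By Fatou's lemma this contradicts $\int J_t\,dm=1$. ∎

### C. Proof of Proposition 2

Choose distinct points $a,b,o$ on the surface. Using isothermal coordinates, choose a metric $\mathsf h_0$ in the conformal class that has area one and is flat near these points.

Let $m_0$ be its area measure and $G$ its mean-zero Green function. The function $G$ is symmetric, is smooth off the diagonal, and equals $-\frac1{2\pi}\log\operatorname{dist}(x,y)+O(1)$. In each flat patch, $G(x,y)+\frac1{2\pi}\log|x-y|$ is smooth. Distances and balls below refer to $\mathsf h_0$.

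Put $\theta=\delta/4$. Fix a smooth radial probability density $\phi$ supported in the unit disc of $\mathbb R^2$, and radii $r_1<r_2<1$, such that $\phi$ is constant on $B(0,r_2)$ and gives mass at least $1-\theta$ to $B(0,r_1)$. For $x\in\{a,b,o\}$ and small $r$, let $\pi_{x,r}$ be the probability measure with density $r^{-2}\phi((\cdot-x)/r)$.

**Step 1: A profile with two wells.** Define
$$
\omega=\theta m_0+\theta\pi_{b,r'}+(1-2\theta)\pi_{a,r},\qquad H=G(\cdot,o)-G\omega,\qquad U=B(a,r_1r).
$$
The logarithmic potential of $\pi_{a,r}$ is radial and has constant Laplacian on $B(a,r_2r)$. On that disc, therefore,
$$
H(x)=(1-2\theta)\frac{\phi(0)}{4r^2}|x-a|^2+\text{const}+R(x),
$$
where $R$ is bounded in $C^2$ uniformly in small $r$ and $r'$. Fix $r$ so small that, for all small $r'$,
$$
\partial_nH>0\ \text{ on }\partial U,\qquad\nabla^2H\succ0\ \text{ on }\bar U. \tag{15}
$$

As $r'\to0$, $H$ stays bounded on $\bar U$ while $H(b)\to-\infty$. We can thus fix $r'$ so that, with $H_*=\min H$,
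$$
H\ge H_*+\mathbf 1_{\bar U}. \tag{16}
$$
The function $H$ is integrable and is continuous away from $o$. Mixing a narrow bump at a minimizer of $H$ with a small multiple of $m_0$ gives a smooth positive target $\nu$ with
$$
\int H\,d\nu\le H_*+\delta/2. \tag{17}
$$
By (16), $\nu(\bar U)\le\delta/2$.

**Step 2: The metric.** For small $\varepsilon$, write $\pi=\pi_{o,\varepsilon}$ and $B=B(o,\varepsilon)$. Set
$$
m=(1-\theta)\omega+\theta\pi,\qquad \mathsf h=\frac{dm}{dm_0}\,\mathsf h_0 .
$$
The metric $\mathsf h$ has area measure $m$, and $m(U)\ge(1-\theta)^2(1-2\theta)\ge1-\delta$. On $B(a,r_2r)$ it is a constant multiple of $\mathsf h_0$ that does not depend on $\varepsilon$.

From now on $L,\lambda_j,e_j$ belong to $\mathsf h$, and norms and inner products are those of $L^2(m)$. All constants are independent of $\varepsilon$ and $\mu$.

Let $\Pi v=v-\int v\,dm$. In dimension two, $L$ equals $(dm/dm_0)^{-1}$ times the corresponding operator for $\mathsf h_0$. Hence
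$$
L^{-1}v=\Pi\,G(vm)\quad\text{whenever }\textstyle\int v\,dm=0. \tag{18}
$$

**Step 3: One small eigenvalue.** Put
$$
\ell(x)=-\frac1{2\pi}\log\max(\operatorname{dist}(x,o),\varepsilon).
$$
We claim that $\|G(x,\cdot)-\ell(x)\|_{L^2(\pi)}\le C$ for all $x$. If $\operatorname{dist}(x,o)\ge2\varepsilon$, the difference is bounded on $B$. Otherwise it is $O(1+|\log(|x-y|/\varepsilon)|)$ at $y\in B$, and the claim follows by rescaling.

In particular $G\pi=\ell+O(1)$, and
$$
\Lambda:=\int G\pi\,d\pi=\frac1{2\pi}\log\frac1\varepsilon+O(1).
$$
Also $\|G(x,\cdot)\|_{L^2(\omega)}\le C$ and $\omega(B)\le C\varepsilon^2$. Together these bounds give $\|G(x,\cdot)-G\pi(x)\mathbf 1_B\|\le C$. Integrating in $x$, we find that for every signed measure $\eta$,
$$
\Big\|G\eta-\Big(\int G\pi\,d\eta\Big)\mathbf 1_B\Big\|\le C\|\eta\|_{\rm TV}. \tag{19}
$$

Taking $\eta=\pi$ gives $\|G\pi-\Lambda\mathbf 1_B\|\le C$. Let $\zeta=\Pi\mathbf 1_B$. For mean-zero $v$, taking $\eta=vm$ and using (18) now gives
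$$
\|L^{-1}v-\Lambda\langle\zeta,v\rangle\zeta\|\le C\|v\|. \tag{20}
$$
With $\kappa=\sqrt{\theta(1-\theta)}$, we have $\|\zeta\|^2=m(B)(1-m(B))=\kappa^2+O(\varepsilon^2)$.

Thus $L^{-1}$ is a bounded perturbation of a large rank-one operator. The min-max principle, and (20) with $v=e_1$, show that for a suitable sign of $e_1$,
$$
\lambda_1^{-1}=\kappa^2\Lambda+O(1),\qquad\lambda_2\ge1/C,\qquad\|e_1-\zeta/\kappa\|\le C/\Lambda. \tag{21}
$$
A direct calculation gives
$$
\zeta m=\kappa^2(\pi-\omega)+(1-\theta)\big(\omega|_B-\omega(B)m\big).
$$
The last term integrates any $w\in L^2(m)$ to $O(\varepsilon\|w\|)$. Therefore
$$
\langle w,e_1\rangle=\kappa\int w\,d(\pi-\omega)+O(\|w\|/\Lambda). \tag{22}
$$

**Step 4: Local bounds on eigenfunctions.** Fix a closed disc $V\subset B(a,r_2r)$ whose interior contains $\bar U$. Let $\lambda\ge1$, and let $v$ lie in the span of $\{e_j:\lambda_j\le\lambda\}$, so that $\|L^kv\|\le\lambda^k\|v\|$.

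Apply the interior elliptic estimate and the embedding $H^4\subset C^2$ on a flat disc of radius $h=c\lambda^{-1/2}$ about $x\in V$. For $i\le2$ this gives
$$
h^i|\nabla^iv(x)|\le Ch^{-1}\sum_{k=0}^2h^{2k}\|L^kv\|\le Ch^{-1}\|v\| .
$$
Taking the supremum over unit vectors $v$, we obtain
$$
\sum_{\lambda_j\le\lambda}|\nabla^ie_j(x)|^2\le C\lambda^{1+i},\qquad x\in V,\quad i=0,1,2. \tag{23}
$$

**Step 5: The leading term.** Let $\eta=\mu-\nu$ and $u=\Pi G\eta$. By (18), $\langle u,e_j\rangle=\hat\eta_j/\lambda_j$ for $j\ge1$. Let $\Phi=G(e_1m)$, which equals $e_1/\lambda_1$ up to a constant. Then
$$
f_\mu=\lambda_1^{2-s}\langle u,e_1\rangle\,\Phi+f^\perp+\text{const},\qquad f^\perp=\sum_{j\ge2}\lambda_j^{-s}\hat\eta_je_j. \tag{24}
$$

Put $H_\varepsilon=G(\pi-\omega)$, which converges to $H$ locally uniformly away from $o$. Applying (22) to $w=G(x,\cdot)$ shows that $\Phi\to\kappa H$ uniformly on $V$. Since $L\Phi=e_1$ is bounded in $C^2(V)$ by (23), interior estimates bound $\Phi$ in $C^3(\bar U)$. Hence
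$$
\Phi\to\kappa H\quad\text{in }C^2(\bar U). \tag{25}
$$

Next let $c_\mu=\int H_\varepsilon\,d\eta$. By the symmetry of $G$, this equals $\int u\,d(\pi-\omega)$. Since $G\omega$ is bounded, (19) and $G\pi=\ell+O(1)$ give
$$
\|u-c_\mu\zeta\|\le C,\qquad|c_\mu|\le C\Lambda. \tag{26}
$$
By (22),
$$
\langle u,e_1\rangle=\kappa c_\mu+O\big((1+|c_\mu|)/\Lambda\big).
$$

Because $G\pi=\ell+O(1)$, we have $H_\varepsilon\ge H_*$ on a fixed neighborhood of $o$ for all small $\varepsilon$. With (16), this gives $H_\varepsilon\ge H_*+\mathbf 1_{\bar U}-o(1)$ uniformly on the surface. Also $\int H_\varepsilon\,d\nu\to\int H\,d\nu$, since $G\nu$ is continuous. By (17),
$$
c_\mu\ge\mu(\bar U)-\delta/2-o(1),
$$
uniformly in $\mu$. For small $\varepsilon$ we conclude that
$$
\langle u,e_1\rangle\ge\kappa\delta/4\quad\text{whenever }\mu(\bar U)\ge\delta. \tag{27}
$$

**Step 6: The remainder.** By (21), the component of $\zeta$ orthogonal to $e_1$ has norm $O(1/\Lambda)$. With (26), this gives $\sum_{j\ge2}\langle u,e_j\rangle^2\le C$ for every $\mu$.

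Group the eigenvalues into dyadic blocks, and use Cauchy–Schwarz, (23) and $\lambda_2\ge1/C$. On $\bar U$,
$$
|\nabla f^\perp|^2\le C\sum_{j\ge2}\lambda_j^{2-2s}|\nabla e_j|^2\le C\sum_{k\ge0}2^{k(4-2s)}\le C. \tag{28}
$$

Now suppose that $\mu(\bar U)=1$. Jensen's inequality and (23) give $\sum_{\lambda_j\le\lambda}\hat\mu_j^2\le C\lambda$. Bessel's inequality gives $\sum_j\hat\nu_j^2\le C$, because $d\nu/dm\le C$. Applying Cauchy–Schwarz in each block, we get on $\bar U$
$$
|\nabla^2f^\perp|\le C\sum_{k\ge0}2^{-ks}\,2^{k/2}\,2^{3k/2}\le C. \tag{29}
$$
Both series converge because $s>2$.

Finally, $\lambda_1^{2-s}\to\infty$ as $\varepsilon\to0$. Substituting (15), (25) and (27)–(29) into (24) proves (i) and (ii) for all sufficiently small $\varepsilon$. ∎

### D. Proof of Theorem 2 and Corollary 1

Fix the metric, target and disc of Proposition 2. Since $K_s$ is $C^2$, the maps $\mu\mapsto E(\mu)$ and $\mu\mapsto f_\mu\in C^2$ are weakly continuous.

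**Part (a).** The set $\mathcal C_q=\{\mu:\mu(\bar U)\ge q\}$ is convex and weakly compact, and it does not contain $\nu$. So $E$ has a unique minimizer $\mu^q$ on $\mathcal C_q$, and $E(\mu^q)>0$. We have $\mu^q(\bar U)=q$, since otherwise mixing in a little of $\nu$ would lower the loss within $\mathcal C_q$.

Suppose that the support of $\mu^q$ contains a point $x\in\partial U$. By (i) there is $y\in U$ with $f_{\mu^q}(y)<f_{\mu^q}(x)$. Moving a little mass from near $x$ to $y$ stays within $\mathcal C_q$ and lowers the loss by (2), which is impossible.

The support is therefore at a positive distance from $\partial U$. Every measure sufficiently close to $\mu^q$ in $W_\infty$ then lies in $\mathcal C_q$, so $\mu^q$ is a strict local minimum.

**Part (b).** Let $t_*$ be the supremum of the times $T\ge0$ such that $X_t(\bar U)\subset\bar U$ for all $t\le T$. Suppose that $t_*<\infty$. For $t\le t_*$ we have $\mu_t(\bar U)\ge\delta$, so (i) applies.

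By continuity, the radial derivative of $f_{\mu_t}$ is positive on a fixed collar of $\partial U$ for all $t\le t'$, where $t'>t_*$. By Lemma 1, the radial derivative of $f_t$ is nonnegative there. Thus the radius of a sample cannot increase while it is in the collar, and no sample leaves $\bar U$ before time $t'$. This contradicts the choice of $t_*$. Hence $\mu_t\in\mathcal C_q$ for all $t$.

**Part (c).** By (b), all samples remain in the convex flat disc $\bar U$, where (ii) applies. In Euclidean coordinates on $\bar U$, therefore,
$$
|X_t(x)-X_t(y)|\le e^{-t}|x-y|. \tag{30}
$$
Let $v_t=\dot X_t$. Differentiating $v_t=-\nabla f_{\mu_t}(X_t)$ gives
$$
\frac12\frac d{dt}\int|v_t|^2d\mu_0=-\int v_t^\top\nabla^2f_{\mu_t}(X_t)\,v_t\,d\mu_0-\sum_{j\ge1}\lambda_j^{-s}\Big(\int\nabla e_j(X_t)\cdot v_t\,d\mu_0\Big)^2 .
$$
By (ii), $\|v_t\|_{L^2(\mu_0)}\le Ce^{-t}$. So almost every trajectory has finite length, and by (30) all trajectories converge to one point $z^*$.

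Let $\mu_\infty$ be the point mass at $z^*$. The velocities tend to zero, so $\nabla f_{\mu_\infty}(z^*)=0$. By (i), $z^*\in U$, and by (ii), $z^*$ minimizes $f_{\mu_\infty}$ on $\bar U$. Then (2) shows that $\mu_\infty$ minimizes $E$ on $\mathcal C_1$. Thus $\mu_\infty=\mu^1$, and $z^*$ does not depend on $\mu_0$. ∎

**Corollary 1.** For $s\le2$, apply Theorem 1. For $s>2$, let $S$ be a surface from Theorem 2. Take $\mathcal M=S\times\mathbb T^{d-2}$ with target $\nu\otimes m'$, where $m'$ is uniform on the flat torus.

Keeping only the eigenfunctions that are constant along the torus shows that the loss of a measure on $\mathcal M$ is at least the loss of its marginal on $S$. Equality holds for measures of the form $\mu\otimes m'$. Taking marginals does not increase $W_\infty$, so $\mu^q\otimes m'$ is a spurious local minimum.

Solutions of (3) on $S$ lift to solutions $\mu_t\otimes m'$ on $\mathcal M$, in which the torus coordinate stays fixed. Take $\gamma=\infty$ and let $\mu_0$ have a smooth density supported in $U$. By Theorem 2(c), every sample converges and the limit is not the target. So the guarantee of Theorem 1(b) fails as well. ∎
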